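# On the Limits of Defending Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how well any algorithm can learn the $k$-dimensional principal subspace of a $d\times n$ data matrix, $d\le n$, after an adversary adds a matrix of Frobenius norm at most $\eta$. Li, Lai, and Cui showed that the largest principal angle $\theta$ of PCA can be driven to $\pi/2$ once $\eta$ reaches $g/\sqrt2$, where $g$ is the singular value gap, and left the question of defense open. We first show that every deterministic algorithm fails at this budget, whereas an algorithm with private randomness need not. Given only a lower bound $g$ on the gap, a rule that samples singular vectors has expected squared chordal error at most $\eta^2/g^2$. For $\eta^2\le g^2(d-k)/(d-k+1)$, this is exactly the minimax value of $\mathbb E\sin^2\theta$. We then let the defender know $\eta$ and the whole spectrum, and prove a lower bound in terms of a transport cost between the singular values on the two sides of the gap. It gives the minimax expected squared chordal error to within an additive 6 if the condition number is at most 2 or the last $d-k$ singular values are equal. For other spectra, our two bounds differ by a further factor $\sqrt2$ in $\eta$, and an example shows that some condition is needed.

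## I. Introduction

Many signal processing systems begin by learning a low-dimensional subspace with principal component analysis (PCA). If an adversary can alter the data, the reliability of such a system depends on how far this subspace can be moved.

Li, Lai, and Cui [1] studied an adversary who sees the data matrix and adds any matrix of Frobenius norm at most $\eta$. They found the attacks that maximize the largest principal angle $\theta$ between the original and the learned subspace. Their answer depends only on $\eta$ and the singular values $\sigma_k,\sigma_{k+1}$, and it jumps to $\pi/2$ at $\eta=(\sigma_k-\sigma_{k+1})/\sqrt2$. They closed by asking for a defense. In this paper, we study how much a defense can achieve.

We begin with a defender who knows only a lower bound $g$ on the gap. No deterministic algorithm can postpone the jump. However, a defender who samples $k$ singular vectors with suitable probabilities obtains $\mathbb E\sin^2\theta\le\eta^2/g^2$ for every $\eta$. We prove a matching lower bound for $\eta^2\le g^2(d-k)/(d-k+1)$. Thus, as $d-k\to\infty$, the best defense exactly doubles the squared budget needed for complete failure.

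We then turn to a defender who knows the budget and all the singular values, and measure the error by the squared chordal distance. Now the whole spectrum matters. We give an explicit function $\Psi$ such that the minimax error always lies between $\Psi(\eta)-6$ and $\Psi(\sqrt2\eta)$. The upper bound improves to $\Psi(\eta)$ if $\sigma_1\le2\sigma_d$ or $\sigma_{k+1}=\sigma_d$. The attack behind the lower bound interleaves the singular values from the two sides of the gap. For evenly spaced singular values with $\sigma_1\le2\sigma_d$, forcing an integer error $m\le\frac12\min(k,d-k)$ against the best defense takes more than six times the squared budget that suffices against every deterministic one.

Our work is closest to [1] and to its predecessor [2], which both treat attacks on PCA itself. In perturbation theory, which goes back to [3], [4], the chordal error of PCA is bounded by $C\eta/g$ with $C=\sqrt2$ for positive semidefinite matrices [5], and with $C=2$ for symmetric matrices [6] and for rectangular matrices of rank $k$ [7]. Our rule has $C=1$ in root mean square for rectangular matrices of any rank, while no deterministic rule can have $C<\sqrt2$. Lower bounds that match up to constant or logarithmic factors are known for other perturbation models [8], [9].

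Several of our tools are borrowed. Random projectors with capped weights appear in online PCA [10]. Systematic sampling [11] of singular components is used for unbiased low-rank approximation in [12], with probabilities proportional to capped singular values, where we use their squares. Our preprocessing step is a rectangular analogue of the Fantope projection [13]. The reduction to doubly stochastic matrices follows [14], and our dual certificate is modeled on Kantorovich potentials [15].

Section II sets up the problem. Sections III and IV treat a known gap and a known spectrum, respectively. Section V works out examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Let $1\le k<d\le n$. The data matrix $X\in\mathbb R^{d\times n}$ has singular values $\sigma_1\ge\dots\ge\sigma_d\ge0$ with $\sigma_k>\sigma_{k+1}$, and singular vectors $u_j,v_j$. Let $P$ be the projector onto $\mathrm{span}(u_1,\dots,u_k)$. The defender observes
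$$Y=X+\Delta,\qquad \|\Delta\|_F\le\eta,$$
where $\eta>0$. We write its singular value decomposition as $Y=\sum_{l=1}^d y_l\hat u_l\hat v_l^\top$ with $y_1\ge\dots\ge y_d$. Matrices in our constructions are padded with zero columns to size $d\times n$.

**Definition 1.** A *defense* maps each $Y$ to a probability distribution on the $k$-dimensional subspaces of $\mathbb R^d$, and outputs one draw from it. It is *deterministic* if every such distribution is a point mass.

The adversary knows $X$ and the defense, but not the outcome of the draw. Our guarantees for randomized defenses concern the expectation over this draw, not each single outcome.

Let $\hat P$ be the projector onto the output, and let $\theta_1,\dots,\theta_k$ be the principal angles between the ranges of $P$ and $\hat P$. We use the Asimov distance $\theta=\max_i\theta_i$, as in [1], and the squared chordal distance
$$D=\sum_{i=1}^k\sin^2\theta_i=k-\operatorname{tr}(P\hat P)\ \ge\ \sin^2\theta .$$
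The *minimax value* of an error over a class of data matrices is the infimum, over all defenses, of its largest expectation over $X$ in the class and $\|\Delta\|_F\le\eta$.

Let $\mathcal F=\{f\in[0,1]^d:\sum_l f_l=k\}$. For $p\in\mathcal F$ with sorted entries $p_{(1)}\ge\dots\ge p_{(d)}$, define
$$L(p)=k-\sum_{l\le k}p_{(l)}=\min_{f\in\mathcal F}\,(k-f^\top p).$$
We will use two standard facts.

**Lemma 1.**

(a) Let $f\in\mathcal F$, let $c_l=f_1+\dots+f_l$ with $c_0=0$, and let $\omega$ be uniform on $[0,1)$. The set $I=\{l:\lfloor c_l+\omega\rfloor>\lfloor c_{l-1}+\omega\rfloor\}$ has $k$ elements and contains $l$ with probability $f_l$.

(b) Fix $Y$. Let $X$ be a random matrix that always satisfies $\|X-Y\|_F\le\eta$, and let $p$ list the eigenvalues of $\mathbb EP$. Then, on input $Y$, every defense has $\mathbb ED\ge L(p)$ for some realization of $X$.

*Proof.* For (a), the increments of $\lfloor c_l+\omega\rfloor$ are 0 or 1 and sum to $k$, and $\mathbb E\lfloor c_l+\omega\rfloor=c_l$. For (b), fix an output $\hat P$. The average of $D$ over $X$ is $k-\operatorname{tr}(\hat P\,\mathbb EP)$. By Ky Fan's principle [16], this trace is at most the sum of the $k$ largest eigenvalues of $\mathbb EP$. Now average over $\hat P$, which is independent of $X$. ∎

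*Sampling with probabilities $f$* will mean returning $\mathrm{span}\{\hat u_l:l\in I\}$. In this case $\mathbb E\hat P=\sum_l f_l\hat u_l\hat u_l^\top$.

## III. Optimal Defense Strategy with a Known Gap

In this section, we first bound what deterministic defenses can do. We then construct a randomized defense and show that it is optimal.

### A. Deterministic defenses

The next bound holds even if the defender knows $\eta$ and the whole spectrum.

**Theorem 1.** Fix the singular values and an integer $1\le m\le\min(k,d-k)$. Let $\bar\sigma$ be the mean of $\sigma_{k-m+1},\dots,\sigma_{k+m}$, and suppose that
$$\eta^2\ge V_m:=\sum_{j=k-m+1}^{k+m}(\sigma_j-\bar\sigma)^2 .$$
For every deterministic defense, there are an $X$ with these singular values and a feasible attack for which at least $m$ principal angles equal $\pi/2$.

*Proof.* Let $\mathbb T=\mathrm{span}(e_1,\dots,e_{k-m})$ and $\mathbb W=\mathrm{span}(e_{k-m+1},\dots,e_{k+m})$. Form $Y$ from $\operatorname{diag}(\sigma)$ by replacing its block on $\mathbb W$ with $\bar\sigma I$. The output on $Y$ contains an $m$-dimensional subspace $\mathbb S\perp\mathbb T$. In turn, $\mathbb W$ contains an $m$-dimensional subspace $\mathbb W_0\perp\mathbb S$.

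Form $X$ from $\operatorname{diag}(\sigma)$ by conjugating its block on $\mathbb W$ with an orthogonal matrix, chosen so that the principal subspace becomes $\mathbb T\oplus\mathbb W_0$. This subspace is orthogonal to $\mathbb S$, and $\|X-Y\|_F^2=V_m$. ∎

Since $V_1=(\sigma_k-\sigma_{k+1})^2/2$, the failure of PCA found in [1] is shared by all deterministic algorithms. In particular, none of them satisfies $D\le C^2\|\Delta\|_F^2/(\sigma_k-\sigma_{k+1})^2$ with $C<\sqrt2$.

### B. Randomized defense for low-rank data

For $z_1\ge\dots\ge z_d\ge0$, define $f(z)\in\mathcal F$ as follows.

**Case 1:** If $z_{k+1}=0$, set $f_l=1$ for $l\le k$ and $f_l=0$ otherwise.

**Case 2:** If $z_{k+1}>0$, set
$$f_l=\min\{1,\ z_l^2/\mu\},\tag{1}$$
where $\mu>0$ makes $\sum_lf_l=k$. Such a $\mu$ exists by continuity.

**Lemma 2.** Let $Z=\sum_lz_l\hat u_l\hat v_l^\top$, and sample with probabilities $f(z)$. Then every matrix $M$ of rank at most $k$ satisfies
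$$\mathbb E\|(I-\hat P)M\|_F^2\le\|M-Z\|_F^2 .$$

*Proof.* Let $F=\mathbb E\hat P$ and $H=\sum_{z_l>0}z_lf_l^{-1/2}\hat u_l\hat v_l^\top$, so that $Z=F^{1/2}H$. Let $Q$ be the projector onto the row space of $M$.

We claim that $\|HQ\|_F\le\|Z\|_F$. In Case 1 this holds because $H=Z$. In Case 2, the numbers $q_l=\|Q\hat v_l\|^2$ lie in $[0,1]$ and sum to at most $k$. Since $k\mu=\sum_l\min(z_l^2,\mu)$, we have
$$\|HQ\|_F^2\le\sum_lq_l\max(z_l^2,\mu)\le k\mu+\sum_l(z_l^2-\mu)_+=\|Z\|_F^2 .$$
It follows that
$$2\langle M,Z\rangle=2\langle F^{1/2}M,HQ\rangle\le\|F^{1/2}M\|_F^2+\|Z\|_F^2 .$$
Substituting this into $\mathbb E\|(I-\hat P)M\|_F^2=\|M\|_F^2-\|F^{1/2}M\|_F^2$ proves the lemma. ∎

If $X$ has rank $k$, we may take $Z=Y$ and $M=X$. The resulting rule needs no side information and gives $\mathbb E\|(I-\hat P)X\|_F^2\le\|\Delta\|_F^2$. For comparison, [7, Theorem 2] bounds this squared residual for PCA by four times the squared norm of the best rank-$k$ approximation of $\Delta$.

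### C. Randomized defense for general data

Suppose the defender knows only that $\sigma_k-\sigma_{k+1}\ge g>0$. The defense first computes
$$z_l=\min\{g,\ (y_l-\tau)_+\},\tag{2}$$
where $\tau\ge0$ is the smallest number for which $\sum_lz_l\le kg$. It then samples with probabilities $f(z)$. It does not use $\eta$.

**Theorem 2.** For every $X$ with $\sigma_k-\sigma_{k+1}\ge g$ and every $\Delta$, this defense satisfies
$$\mathbb E\sin^2\theta\ \le\ \mathbb ED\ \le\ \|\Delta\|_F^2/g^2 .$$

*Proof.* Let $\mathcal C=\{z\in[0,g]^d:\sum_lz_l\le kg\}$, and let $\mathcal K$ be the set of matrices whose vector of singular values lies in $\mathcal C$. The set $\mathcal K$ is convex, being the intersection of a spectral norm ball and a nuclear norm ball.

By the KKT conditions, a vector of the form (2) is the Euclidean projection of $y$ onto $\mathcal C$ whenever $\tau\ge0$ and $\sum_lz_l\le kg$, with equality if $\tau>0$. Our $\tau$ meets these conditions. Mirsky's inequality [17] states that $\|Y-M\|_F\ge\|y-\sigma(M)\|$, where $\sigma(M)$ lists the sorted singular values of $M$. Hence $Z=\sum_lz_l\hat u_l\hat v_l^\top$ is the projection of $Y$ onto $\mathcal K$.

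The same argument with $\tau=\sigma_{k+1}$ shows that the projection of $X$ is $M=g\sum_{j\le k}u_jv_j^\top$. Projection onto a closed convex set is nonexpansive, so $\|M-Z\|_F\le\|\Delta\|_F$. Since $\|(I-\hat P)M\|_F^2=g^2D$, Lemma 2 finishes the proof. ∎

The next theorem shows that this bound cannot be improved.

**Theorem 3.** Consider the class of all $X$ with $\sigma_k-\sigma_{k+1}\ge g$.

(a) If $\eta^2\le g^2\frac{d-k}{d-k+1}$, the minimax value of $\sin^2\theta$ is $\eta^2/g^2$. This remains true if the adversary may change only one column.

(b) If $d\ge2k$, then for every $\eta$ the minimax value of $D$ is $\min\{\eta^2/g^2,\ k(d-k)/d\}$.

*Proof.* The proof is in Appendix A. ∎

For rank-$k$ data and $\eta\le\sigma_k$, the optimal rank-one attack on PCA in [1] gives $\sin^2\theta=\eta^2/\sigma_k^2$. Attacks of higher rank do better once $\eta>\sigma_k/\sqrt2$. Theorem 3(a) says that, in its range, the best defense removes exactly this advantage of higher rank.

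## IV. Defense Strategy with a Known Spectrum

We now fix the singular values $\sigma$ and let the defender know both $\sigma$ and $\eta$. Let $R_\sigma(\eta)$ be the minimax value of $D$ over all $X$ with these singular values.

Write $\sigma(v)=\sigma_{\lceil v\rceil}$ for real $v\in(0,d]$. For real $a\in(0,k]$, $b\in(0,d-k]$, and $u\in(0,1)$, let
$$\sigma^+(u)=\sigma(k-a+au),\qquad\sigma^-(u)=\sigma(k+bu).$$
These functions list, in decreasing order, the $a$ singular values just above the gap and the $b$ singular values just below it. Define
$$s(a,b)=\frac{ab}{a+b},\qquad\mathcal E_\sigma(a,b)=s(a,b)\int_0^1\big(\sigma^+(u)-\sigma^-(u)\big)^2du,\tag{3}$$
$$\Psi_\sigma(\eta)=\sup\{s(a,b):\ \mathcal E_\sigma(a,b)\le\eta^2\}.\tag{4}$$
The integral in (3) is the squared 2-Wasserstein distance between the two groups of singular values. Both $s$ and $\mathcal E_\sigma$ are continuous, and nondecreasing in $a$ and in $b$.

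### A. Lower bound

The adversary hides a random interleaving of the two groups behind a single observed matrix. Each of $a+b$ coordinates then belongs to the principal subspace with the same probability $a/(a+b)$.

**Lemma 3.** Let $a,b$ be integers, and let $W=\sigma_{k-a+1}-\sigma_{k+b}$. If $\eta^2\ge\mathcal E_\sigma(a,b)+\frac94W^2$, then $R_\sigma(\eta)\ge s(a,b)$. The term $\frac94W^2$ can be omitted if $a=b$, or if $\sigma^+$ and $\sigma^-$ are both constant.

**Theorem 4.** For every spectrum and every budget,
$$R_\sigma(\eta)\ge\Psi_\sigma(\eta)-6 .$$

*Proof.* Both results are proved in Appendix B. ∎

### B. Upper bound

For doubly stochastic $d\times d$ matrices $A$ and $B$, define
$$c(A,B)=\sum_ly_l^2+\sum_j\sigma_j^2-2\sum_{l,j}y_l\sigma_j\sqrt{A_{lj}B_{lj}},\qquad p_l(A)=\sum_{j\le k}A_{lj}.$$
The function $c$ is continuous and convex. Hence the set
$$\mathcal P=\{p(A):\ c(A,B)\le\eta^2\text{ for some }B\}$$
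is compact and convex. The defense samples with probabilities
$$f^*\in\arg\min_{f\in\mathcal F}\ \max_{p\in\mathcal P}\ (k-f^\top p).\tag{5}$$
We will see that $\mathcal P$ is nonempty whenever $Y$ comes from a feasible attack.

**Theorem 5.** The worst-case value of $\mathbb ED$ for the defense (5), and hence $R_\sigma(\eta)$, is at most each of the following:

(a) $\Psi_\sigma(\sqrt2\eta)$, for every spectrum;

(b) $\Psi_{\sigma'}(\eta)$, for every $w$ with $w\le\sigma_{k+1}$ and $\sigma_k\le2w$, where $\sigma_j'=\min\{2w,\max\{w,\sigma_j\}\}$;

(c) $\Psi_\sigma(\eta)$, if $\sigma_{k+1}=\sigma_d$.

*Proof.* The proof is in Appendix C. ∎

If $\sigma_1\le2\sigma_d$, then $w=\sigma_d$ gives $\sigma'=\sigma$. We therefore obtain the main conclusion of this section.

**Corollary 1.** If $\sigma_1\le2\sigma_d$ or $\sigma_{k+1}=\sigma_d$, then for every $\eta$,
$$\Psi_\sigma(\eta)-6\ \le\ R_\sigma(\eta)\ \le\ \Psi_\sigma(\eta).$$

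The second condition covers all data of rank $k$. The corollary does not extend to all spectra, even with a larger additive constant.

**Proposition 1.** The difference $R_\sigma(\eta)-\Psi_\sigma(\eta)$ is unbounded above over dimensions, spectra, and budgets.

*Proof.* Let $k=1$, $d=n=3$, $\rho=\sqrt{2/3}$, $\sigma=(1,\rho,0)$, and $\eta^2=1/3$. Take $Y=\operatorname{diag}(\rho,\rho,0)$ and $X=Y\pm e_3e_i^\top/\sqrt3$, where the sign and $i\in\{1,2\}$ are independent and uniform. The columns of $X$ are orthogonal with norms $1,\rho,0$ in some order, and $\mathbb EP=I/3$. Lemma 1(b) gives $R_\sigma(\eta)\ge2/3$.

On the other hand, $s(a,b)$ approaches $2/3$ only as $(a,b)\to(1,2)$, and $\mathcal E_\sigma(1,2)=\frac13\big(1+(1-\rho)^2\big)>\eta^2$. Thus $\Psi_\sigma(\eta)<2/3$.

Now take the direct sum of $m$ copies, with $k=m$ and $\eta^2=m/3$. Both the lower bound $2/3$ and the value of $\Psi$ are multiplied by $m$. ∎

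## V. Examples

In this section, we evaluate the bounds for two spectra. All values come from closed forms.

### A. Two-level spectrum

Let $\sigma_1=\sigma_k=\sigma_{k+1}+g$ and $\sigma_{k+1}=\sigma_d$. Then $\mathcal E_\sigma=g^2s$. By Lemma 3 and Theorem 5(c), $R_\sigma(\eta)=\eta^2/g^2$ whenever $\eta^2=g^2s(a,b)$ with integer $a,b$. At these budgets, knowing the spectrum adds nothing to Theorem 2. By contrast, $V_m=mg^2/2$, so every deterministic defense has worst-case error at least $2\eta^2/g^2$ at $\eta^2=V_m$.

### B. Evenly spaced spectrum

Let $\sigma_j-\sigma_{j+1}=\delta$ for all $j$, with $\sigma_1\le2\sigma_d$. The inequality $\int_0^a\lceil v\rceil\,dv\ge a(a+1)/2$ gives
$$\int_0^1(\sigma^+-\sigma^-)\,du\ \ge\ \delta\,\frac{a+b}{2}\ \ge\ 2\delta\,s(a,b).$$
By Jensen's inequality, $\mathcal E_\sigma\ge4\delta^2s^3$. Equality holds when $a=b$ is an integer. Theorem 5(b) and Lemma 3 now yield
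$$R_\sigma(\eta)\le\Big(\frac{\eta}{2\delta}\Big)^{2/3},$$
with equality whenever twice the right side is an integer not exceeding $\min(k,d-k)$.

So, for an integer $m$ with $2m\le\min(k,d-k)$, the least squared budget that forces error $m$ on every defense is exactly $4\delta^2m^3$. By Theorem 1, $V_m=\delta^2m(4m^2-1)/6$ suffices against every deterministic defense. The ratio always exceeds 6.

| Error $m$ | $\eta^2/\delta^2$ sufficient against deterministic defenses | $\eta^2/\delta^2$ needed against the best defense |
|---|---|---|
| 1 | 0.5 | 4 |
| 2 | 5 | 32 |
| 5 | 82.5 | 500 |
| 10 | 665 | 4000 |

The two examples can share the same $\sigma_k$ and $\sigma_{k+1}$. Yet, at the budgets above, the minimax error grows like $\eta^2$ in the first and like $\eta^{2/3}$ in the second.

## VI. Conclusion

We have studied how far a defense can improve on the values found for PCA in [1]. Deterministic defenses fail at the same budget as PCA. With private randomness and a known gap, the minimax value of $\sin^2\theta$ is $\eta^2/g^2$ for $\eta^2\le g^2(d-k)/(d-k+1)$. With a known spectrum, a transport formula gives the minimax squared chordal error within an additive constant, provided that $\sigma_1\le2\sigma_d$ or $\sigma_{k+1}=\sigma_d$. For the remaining spectra, a factor $\sqrt2$ in the budget is left open, and Proposition 1 shows that closing it requires a different formula.

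## Appendix A: Proof of Theorem 3

The upper bounds follow from Theorem 2 and from the fact that a uniformly random subspace has $\mathbb ED=k(d-k)/d$. We prove the lower bounds.

For (a), we randomize the free direction in the rank-one attack of [1]. Let $\sin\varphi=\eta/g$. Let $u=\cos\varphi\,e_k+\sin\varphi\,w$, where $w$ is uniform on the unit sphere of $\mathrm{span}(e_{k+1},\dots,e_d)$. Take
$$X=g\,[e_1,\dots,e_{k-1},u],\qquad Y=g\,[e_1,\dots,e_{k-1},\cos\varphi\,e_k].$$
These matrices differ in one column, and $\|X-Y\|_F=\eta$. The nonzero eigenvalues of $\mathbb Euu^\top$ are $\cos^2\varphi$ and $\sin^2\varphi/(d-k)$. By the assumption on $\eta$, the first is the largest.

Any fixed $k$-dimensional output contains a unit vector $v\perp e_1,\dots,e_{k-1}$, and
$$\sin^2\theta\ge\|(I-P)v\|^2=1-(v^\top u)^2 .$$
The average of the right side over $u$ is at least $\sin^2\varphi$. The output is independent of $u$, so (a) follows.

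For (b), choose $\varphi$ with $k\sin^2\varphi=\min\{\eta^2/g^2,\ k(d-k)/d\}$. Let $O$ be a uniformly random $(d-k)\times k$ matrix with orthonormal columns, and take
$$X=g\begin{bmatrix}\cos\varphi\,I_k\\ \sin\varphi\,O\end{bmatrix},\qquad Y=g\begin{bmatrix}\cos\varphi\,I_k\\ 0\end{bmatrix}.$$
Then $\|X-Y\|_F\le\eta$. The matrix $\mathbb EP$ has $k$ eigenvalues equal to $\cos^2\varphi$. The others equal $k\sin^2\varphi/(d-k)\le\cos^2\varphi$. Lemma 1(b) gives the lower bound $k\sin^2\varphi$. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 4

### A. Proof of Lemma 3

Let $N=a+b$ and $t=a/N$. Define
$$\psi(u)=t\sigma^+(u)+(1-t)\sigma^-(u),\qquad\bar x_l=N\int_{(l-1)/N}^{l/N}\psi(u)\,du\quad(1\le l\le N).$$
The function $\psi$ is nonincreasing, and its total variation is at most $W$.

Draw a set $I\subset\{1,\dots,N\}$ of size $a$ as in Lemma 1(a), with all probabilities equal to $t$. Form $x\in\mathbb R^N$ by placing $\sigma_{k-a+1},\dots,\sigma_k$ in order at the positions in $I$, and $\sigma_{k+1},\dots,\sigma_{k+b}$ in order at the other positions. Obtain $X$ and $Y$ from $\operatorname{diag}(\sigma)$ by replacing the diagonal entries $k-a+1,\dots,k+b$ with $x$ and $\bar x$, respectively.

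The matrix $Y$ is not random. The matrix $\mathbb EP$ is diagonal, with $k-a$ entries equal to 1, $N$ entries equal to $t$, and the rest zero. The bound of Lemma 1(b) is therefore $a(1-t)=s(a,b)$. It remains to bound, for every realization,
$$\|X-Y\|_F^2=\big(\|x\|^2-\|\bar x\|^2\big)+2\langle\bar x-x,\bar x\rangle.\tag{6}$$

First,
$$\|x\|^2=N\int_0^1\big(t(\sigma^+)^2+(1-t)(\sigma^-)^2\big)du=\mathcal E_\sigma(a,b)+N\int_0^1\psi^2du .$$
The quantity $N\int\psi^2-\|\bar x\|^2$ is the sum of the variances of $\psi$ on the $N$ subintervals. Each variance is at most a quarter of the squared oscillation, and the oscillations sum to at most $W$. So the first term in (6) is at most $\mathcal E_\sigma(a,b)+W^2/4$.

Second, consider the function
$$J_l(m)=\int_0^m\sigma(k-a+v)\,dv+\int_0^{l-m}\sigma(k+v)\,dv$$
on the interval where $0\le m\le a$ and $0\le l-m\le b$. It is $W$-Lipschitz, and
$$\sum_{i\le l}\bar x_i=J_l(lt),\qquad\sum_{i\le l}x_i=J_l(\lfloor lt+\omega\rfloor).$$
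Hence the partial sums $\epsilon_l=\sum_{i\le l}(\bar x_i-x_i)$ satisfy $|\epsilon_l|\le W$ and $\epsilon_N=0$. Summation by parts gives
$$\langle\bar x-x,\bar x\rangle=\sum_{l<N}\epsilon_l(\bar x_l-\bar x_{l+1})\le W^2 .$$
Thus (6) is at most $\mathcal E_\sigma(a,b)+\frac94W^2$.

If $\sigma^+$ and $\sigma^-$ are constant, so is $\psi$, and both error terms vanish. If $a=b$, then $\psi$ is constant on each subinterval, $\bar x_l=\bar x_{l+1}$ for odd $l$, and $\epsilon_l=0$ for even $l$. Again both error terms vanish. ∎

### B. Proof of Theorem 4

Take real $a,b$ with $\mathcal E_\sigma(a,b)\le\eta^2$, and write $s=s(a,b)$. We must show that $R_\sigma(\eta)\ge s-6$, so assume $s>6$. We shrink the two groups slightly to pay for the term $\frac94W^2$.

With $t=a/(a+b)$, we have $a=s/(1-t)$ and $b=s/t$. For $0<v<s$, let
$$\alpha(v)=\sigma\Big(k-\frac v{1-t}\Big)-\sigma_{k+1},\qquad\beta(v)=\sigma_{k+1}-\sigma\Big(k+\frac vt\Big).$$
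Both functions are nonnegative and nondecreasing. For $0<r\le s$,
$$e(r):=\mathcal E_\sigma\Big(\frac r{1-t},\frac rt\Big)=\int_0^r(\alpha^2+\beta^2)\,dv+2\int_0^r\alpha(r-v)\beta(v)\,dv .$$
The last integral is nondecreasing in $r$. For $r=s-9/2$, it follows that
$$e(s)-e(r)\ge\tfrac92\big(\alpha(r)^2+\beta(r)^2\big)\ge\tfrac94\big(\alpha(r)+\beta(r)\big)^2 .$$

Let $a'=\lfloor r/(1-t)\rfloor$ and $b'=\lfloor r/t\rfloor$, which are both at least 1. Then $\mathcal E_\sigma(a',b')\le e(r)$ and $\sigma_{k-a'+1}-\sigma_{k+b'}\le\alpha(r)+\beta(r)$. Since $e(s)\le\eta^2$, Lemma 3 applies to $(a',b')$.

The two partial derivatives of $s(\cdot,\cdot)$ are nonnegative and sum to at most 1. Therefore
$$R_\sigma(\eta)\ge s(a',b')\ge r-1>s-6. \qquad ∎$$

## Appendix C: Proof of Theorem 5

The proof has four steps. The first reduces the theorem to lower bounds on $c(A,B)$. The second builds a dual certificate and proves (a). The last two prove (b) and (c).

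### Step 1: Reduction

For the true $X$, the matrix $A_{lj}=(\hat u_l^\top u_j)^2$ is doubly stochastic. The $d\times d$ matrix with entries $(\hat v_l^\top v_j)^2$ has row and column sums at most 1. Every such matrix is bounded entrywise by a doubly stochastic matrix $B$ [16, Ch. 2].

Expanding $\|X-Y\|_F^2$ gives $c(A,B)\le\|X-Y\|_F^2\le\eta^2$, so $p(A)\in\mathcal P$. Moreover, $\mathbb ED=k-f^{*\top}p(A)$. For a bilinear function on two compact convex sets, the minimum and the maximum can be exchanged [18]. Hence
$$\mathbb ED\le\max_{p\in\mathcal P}L(p).$$

Now fix any doubly stochastic $A,B$ with $p=p(A)$ and $s:=L(p)>0$. Let $t=p_{(k)}$. We have
$$s=\sum_{l\le k}(1-p_{(l)})\le k(1-t),\qquad s=\sum_{l>k}p_{(l)}\le(d-k)t .$$
So $0<t<1$, and $a=s/(1-t)$, $b=s/t$ are admissible in (3), with $s(a,b)=s$. The same two identities give
$$\sum_l\min\{(1-t)p_l,\ t(1-p_l)\}=ts+(1-t)s=s.\tag{7}$$
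By (4), it suffices to show that $c(A,B)$ is at least $\frac12\mathcal E_\sigma(a,b)$, $\mathcal E_{\sigma'}(a,b)$, and $\mathcal E_\sigma(a,b)$ in cases (a), (b), and (c), respectively.

Because $A$ and $B$ are doubly stochastic, we can also write
$$c(A,B)=\sum_{l,j}\Big[(y_l-\sigma_j)^2\,\frac{A_{lj}+B_{lj}}2+y_l\sigma_j\big(\sqrt{A_{lj}}-\sqrt{B_{lj}}\big)^2\Big].\tag{8}$$

### Step 2: The certificate, and part (a)

The pair $(\sigma^+(u),\sigma^-(u))$ takes finitely many values. They form a chain $(x_1,z_1)\le\dots\le(x_m,z_m)$ in the coordinatewise order. Consider the polygonal path through
$$(0,0),\ (z_1,z_1),\ (x_1,z_1),\ \dots,\ (x_m,z_m),\ (x_m,x_m),$$
continued along the diagonal to infinity. Write it as $(\xi_+(y),\xi_-(y))$ for $y\ge0$, parametrized so that
$$r_+\xi_+(y)+r_-\xi_-(y)=y,\qquad r_+=t,\quad r_-=1-t .$$
Each $\xi_\pm$ is continuous, piecewise linear, nondecreasing, and onto $[0,\infty)$. Also $0\le r_\pm\xi_\pm'\le1$. The function $G=\xi_+-\xi_-$ is nonnegative and vanishes outside $[z_1,x_m]$.

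Define
$$\Lambda(y)=2\int_0^yG,\qquad\lambda=\Lambda(\infty),\qquad\ell_+=(1-t)(\lambda-\Lambda),\qquad\ell_-=t\Lambda .$$
Then $\ell_\pm'(y)=2(y-\xi_\pm(y))$. For $\rho\ge0$ and either sign, choose $y_\rho^\pm$ with $\xi_\pm(y_\rho^\pm)=\rho$, and set
$$h_\pm(\rho)=\ell_\pm(y_\rho^\pm)-(y_\rho^\pm-\rho)^2,\qquad S_\pm(y,\rho)=(y-\rho)^2-\ell_\pm(y)+h_\pm(\rho).$$
Differentiating in $y$ and using $0\le r_\pm\xi'_\pm\le1$, we get
$$S_\pm(y,\rho)=2\int_{y_\rho^\pm}^y(\xi_\pm(v)-\rho)\,dv\ \ge\ r_\pm(\xi_\pm(y)-\rho)^2.\tag{9}$$
In particular, $h_\pm(\rho)=\max_y[\ell_\pm(y)-(y-\rho)^2]$, which does not depend on the choice of $y^\pm_\rho$.

Taking $y_\rho^\pm=\rho$ shows that $h_+(\rho)=0$ for $\rho\ge x_m$, and that $h_-(\rho)=0$ for $\rho\le z_1$. For a point $(x,z)$ on the path, we may use its parameter for both signs, which gives
$$t\,h_+(x)+(1-t)\,h_-(z)=t(1-t)\big(\lambda-(x-z)^2\big).$$

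Assign the sign $+$ to the indices $j\le k$ and the sign $-$ to the others. With the sign of $j$, write $h_j=h_\pm(\sigma_j)$, $\ell_{lj}=\ell_\pm(y_l)$, and $S_{lj}=S_\pm(y_l,\sigma_j)$. The facts above give
$$\sum_jh_j=\int_0^1\big(a\,h_+(\sigma^+)+b\,h_-(\sigma^-)\big)du=\lambda s-\mathcal E_\sigma(a,b).$$
By (7) and $0\le\Lambda\le\lambda$,
$$\sum_{l,j}\ell_{lj}A_{lj}=\sum_l\Big[(\lambda-\Lambda(y_l))(1-t)p_l+\Lambda(y_l)\,t(1-p_l)\Big]\ge\lambda s .$$
Subtracting, we obtain
$$\sum_{l,j}(\ell_{lj}-h_j)A_{lj}\ge\mathcal E_\sigma(a,b).\tag{10}$$
By (9), $(y_l-\sigma_j)^2\ge\ell_{lj}-h_j$. Hence (8) gives
$$c(A,B)\ge\tfrac12\sum_{l,j}(y_l-\sigma_j)^2A_{lj}\ge\tfrac12\mathcal E_\sigma(a,b),$$
which proves (a).

### Step 3: Part (b)

Build the path from $\sigma'$ instead of $\sigma$, but keep the true values $\sigma_j$ in $h_j$ and $S_{lj}$. Now $w\le z_1$ and $x_m\le2w$. If $\sigma_j\ne\sigma_j'$, then $h_\pm$ vanishes at both values. So (10) holds with $\mathcal E_{\sigma'}(a,b)$ on the right. In addition, the whole path now satisfies
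$$0\le G\le\xi_-\le\xi_+.\tag{11}$$

By (8) and the definition of $S$, the difference $c(A,B)-\sum_{l,j}(\ell_{lj}-h_j)A_{lj}$ equals
$$\sum_{l,j}\Big[S_{lj}\frac{A_{lj}+B_{lj}}2+y_l\sigma_j\big(\sqrt{A_{lj}}-\sqrt{B_{lj}}\big)^2-(\ell_{lj}-h_j)\frac{A_{lj}-B_{lj}}2\Big].\tag{12}$$
It remains to prove that (12) is nonnegative.

The matrix $A-B$ has zero row and column sums. So (12) is unchanged if we add to $\ell_{lj}-h_j$ any term that depends only on $l$ or only on $j$. Let $\Lambda_\pm(y)=2r_\pm\int_0^yG\xi_\pm'$, so that $\Lambda_++\Lambda_-=\Lambda$. With $\gamma=\ell_--\Lambda_-$, we have
$$\ell_+=\gamma-\Lambda_++(1-t)\lambda,\qquad\ell_-=\gamma+\Lambda_- .$$
We may therefore replace $\ell_{lj}-h_j$ in (12) by
$$T_{lj}=\mp\big(\Lambda_\pm(y_l)-\Lambda_\pm(y^\pm_{\sigma_j})\big).$$

Fix $l,j$, and abbreviate $r=r_\pm$ and $\xi=\xi_\pm(y_l)$. By (11), $0\le\Lambda_\pm'\le r_\pm(\xi_\pm^2)'$, so $|T_{lj}|\le r|\xi^2-\sigma_j^2|$. By (9) and $y_l\ge r\xi$,
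$$S_{lj}(S_{lj}+4y_l\sigma_j)\ \ge\ r(\xi-\sigma_j)^2\cdot r(\xi+\sigma_j)^2\ \ge\ T_{lj}^2.\tag{13}$$
With $\kappa_\pm=\sqrt{A_{lj}}\pm\sqrt{B_{lj}}$, the $(l,j)$ term of the modified sum is
$$\tfrac14\Big[S_{lj}\kappa_+^2-2T_{lj}\kappa_+\kappa_-+(S_{lj}+4y_l\sigma_j)\kappa_-^2\Big].$$
This quadratic form is nonnegative by (13). Hence $c(A,B)\ge\mathcal E_{\sigma'}(a,b)$, which proves (b).

### Step 4: Part (c)

For $j\le k$, let $\rho_j=\sigma_j-\sigma_d$, and let $\nu_l=\sum_{j\le k}\rho_j\sqrt{A_{lj}B_{lj}}$. By the Cauchy–Schwarz inequality, the matrix with entries $\sqrt{A_{lj}B_{lj}}$ has row and column sums at most 1. Since $\sigma_{k+1}=\sigma_d$, this gives
$$\sum_j\sigma_j\sqrt{A_{lj}B_{lj}}\le\sigma_d+\nu_l,\qquad\sum_l\nu_l\le\sum_{j\le k}\rho_j .$$
Minimizing $c(A,B)$ over each $y_l$, we obtain
$$c(A,B)\ge\sum_j\sigma_j^2-\sum_l(\sigma_d+\nu_l)^2\ge\sum_{j\le k}\rho_j^2-\sum_l\nu_l^2 .$$

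By Cauchy–Schwarz again, $\nu_l^2\le p_l\sum_{j\le k}\rho_j^2B_{lj}$. By Birkhoff's theorem [16], $B$ is a convex combination of permutation matrices. The rearrangement inequality then gives $\sum_l\nu_l^2\le\sum_{j\le k}\rho_j^2p_{(j)}$. Therefore
$$c(A,B)\ge\sum_{j\le k}\rho_j^2\,(1-p_{(j)}).$$

The weights $1-p_{(j)}$ lie in $[0,1-t]$ and sum to $s=(1-t)a$. Among such weights, the sum is smallest when the weight is placed on the smallest $\rho_j$. Thus
$$c(A,B)\ge(1-t)\int_{k-a}^k(\sigma(v)-\sigma_d)^2dv=\mathcal E_\sigma(a,b),$$
which proves (c). ∎
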